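# The Price of Retraining Embeddings in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recommender systems run a linear bandit on item embeddings that are retrained on the bandit's own feedback. Retraining sees only data that the bandit already has, so one might expect the usual $\tilde O(\sqrt{dT})$ regret to survive it. We show that it need not. For $K$ items in dimension $d$, we construct a deterministic retraining rule that is known to the learner, has no access to the user's parameter, and keeps the linear model exact. Under this rule every learner has regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$, which up to logarithms is the rate against an arbitrary adaptive adversary. We also determine the minimax regret of every retraining schedule up to logarithms. With $J$ equal intervals it is $\sqrt{JdT}$ until $J$ reaches $\sqrt{\min\{K,d\}}$, so each retraining can cost as much as discarding all previous data.

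## 1 Introduction

Exploring in a learned latent space is a common way to combine neural recommenders with bandit algorithms. Recurrent exploration networks (REN) of Wang et al. (2022) are an example. REN scores items by an upper confidence bound computed from their embeddings, collects feedback, and updates the encoder on that feedback. The update happens after every round in the algorithm, and on a rolling schedule in the experiments. The analysis accounts for uncertainty in the embeddings and states a regret bound of $\tilde O(\sqrt{dT})$. It charges nothing for the update itself.

What does the update cost, and how does the cost depend on the schedule? There is a good reason to guess that it is free. An operator who knows the training code can recompute every embedding from the logs, so new embeddings reveal nothing about the user. Indeed, under a Gaussian prior on the user, the Bayesian regret remains $\tilde O(\sqrt{dT})$ for every update rule.

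This is also what makes a lower bound difficult. To cause regret, the rule must repeatedly offer an excellent item that the learner cannot recognize, although it knows no more than the learner. We achieve this with a long-tailed prior. Under that prior, the items in a suitable band of posterior probability look like independent Gaussian samples, yet the band has a substantial chance of containing the user's favorite. New feedback refills the band. We make three contributions:

1. We show that one public, deterministic retraining rule forces regret $\Omega(\min\{K,d\}^{1/4}\sqrt{dT})$ on all learners, even with no context uncertainty (Theorem 1). The guarantee stated for REN therefore needs a restriction on the update step.
2. We show that $J\le\sqrt{\min\{K,d\}}$ equal intervals force regret $\sqrt{JdT}$ up to one logarithm. This is the regret of restarting after each retraining (Theorem 2).
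3. Combining this bound with known algorithms, we obtain the minimax regret of an arbitrary schedule up to logarithms (Theorem 3).

## 2 Related Work

**Bandits on Learned Representations.** Neural-linear methods (Riquelme et al. 2018; Xu et al. 2022) and REN alternate between fitting a representation and exploring linearly on top of it. We remove approximation error from this setting and study only the dependence of the representation on past rewards.

**Linear Contextual Bandits.** For contexts fixed in advance, the minimax regret is $\tilde\Theta(\sqrt{dT})$ (Auer 2002; Chu et al. 2011; Li, Wang, and Zhou 2019). The closest work to ours is Jin (2026), who shows that against an arbitrary adaptive adversary it is $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $2\le K\le d$, and who also treats larger $K$. The exponent $1/4$ is thus due to Jin, and we use Jin's upper bounds. That model allows each parameter to come with its own hidden rule, so the contexts may carry information about the parameter. In contrast, we fix and reveal the rule before the parameter is chosen, and we restrict when it may read feedback.

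**Adaptivity without Private Information.** The Gaussian-prior bound mentioned above follows from the argument of Russo and Van Roy (2014). Lattimore (2023) proves a price of adaptive covariates for confidence intervals in regression. In adaptive data analysis, Elder (2016) and Nissim et al. (2023) study analysts who know no more than the mechanism they attack, and Elder uses priors built from codes. Our construction borrows the change of measure for marked Poisson processes behind the Poisson functional representation (Li and El Gamal 2018; Li and Anantharam 2021). We combine it with a Zipf prior so that it can be reused at every stage of a bandit problem.

## 3 Retraining Rules

We first define the problem, then explain the role of the prior, and finally give the rule.

### 3.1 Notation and Problem Setting

**Notation.** There are $K\ge2$ items and $T$ rounds, and $\kappa=\min\{K,d\}$. The history $H_t$ consists of the recommendations and rewards through round $t$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(dKT)$. The letter $c$ denotes a positive absolute constant that may change between appearances.

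**Assumption 1.** A *retraining rule* is a deterministic measurable map from $H_{t-1}$ to embeddings $\mu_{t,1},\dots,\mu_{t,K}$ in the unit ball of $\mathbb R^d$. The learner knows the rule. It recommends $k_t$ and observes $r_t=\mu_{t,k_t}^\top\theta^*+\eta_t$, where $\|\theta^*\|\le1$ is unknown and the $\eta_t$ are independent standard Gaussians.

This is the reward model of Wang et al. with context uncertainty $\sigma_{t,k}=0$. One can also read the rule as a retrieval model that fills $K$ slots from a larger pool. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_k\mu_{t,k}^\top\theta^*-\mu_{t,k_t}^\top\theta^*\Big).$$

**Schedules.** A *schedule* $\mathcal T$ is a fixed partition of the rounds into consecutive intervals. A rule *follows* $\mathcal T$ if its embeddings depend only on $t$ and on the history before the current interval. The minimax regret of the schedule is
$$\mathcal R(\mathcal T)=\sup_{\text{rules following }\mathcal T}\ \inf_{\text{learners}}\ \sup_{\|\theta^*\|\le1}\mathbb E\,\mathrm{Reg}(T).$$

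**Parameters.** The construction assumes $T\ge d^2$ and uses an integer $m$ with $m_0\le m\le\sqrt\kappa$, where $m_0$ is a large absolute constant. All $o(1)$ terms refer to $m\to\infty$, uniformly in everything else. Set
$$\varepsilon=10^{-4},\quad R=\frac m{200},\quad \rho^2=\frac d{4T},\quad N=200\Big\lfloor\frac m{2\cdot10^6}\Big\rfloor,\quad G=\Big\lfloor\frac d{Nm}\Big\rfloor,$$
$$\ell=\lfloor\varepsilon/\rho^2\rfloor,\qquad q=\lceil100\ell/m\rceil,\qquad \tau=N\ell/200 .$$
Note that $\rho^2\le1/(4d)\le 1/(4m^2)$. We arrange $GNm$ coordinates into $G$ *groups*, each consisting of $N$ *blocks* of dimension $m$. The other coordinates are unused. Every embedding will be supported on a single block.

### 3.2 A Long-Tailed Prior

**Catalog.** Let $\gamma=\mathcal N(0,I_m)$. Draw a Poisson process $\{(u_i,z_i)\}$ on $\mathbb R^m\times[1,e^R]$ with intensity $\gamma\otimes\mathrm{Leb}$. We call it the *catalog* and call each $u_i$ a *codeword*. The mark $z_i$ acts as a popularity rank. Put $Z=\sum_i1/z_i$. The catalog is *regular* if it has at most $2e^R$ points and
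$$R/2\le Z\le2R,\qquad m/2\le\|u_i\|^2\le2m,\qquad u_i^\top u_j\le m/4\quad(i\ne j).\tag{1}$$
We will fix one regular catalog and give it to the learner.

**Prior.** Block $b$ of $\theta^*$ equals $\rho\phi_b$, and the unused coordinates are zero. The $\phi_b$ are independent with law
$$\frac12\gamma+\frac12\sum_i\frac{\delta_{u_i}}{Zz_i}.\tag{2}$$
We restore the constraint $\|\theta^*\|\le1$ at the end by conditioning.

**States and Scores.** Fix a block and let $x_t\in\mathbb R^m$ be the restriction of $\mu_{t,k_t}$ to it. The block's ridge regression statistics are
$$V=\rho^2\sum_tx_tx_t^\top,\qquad\Sigma=(I+V)^{-1},\qquad\hat\phi=\rho\,\Sigma\sum_tr_tx_t ,$$
with sums over past rounds. Its *state* is $g=\mathcal N(\hat\phi,\Sigma)$. Writing $L_g=dg/d\gamma$, we give codeword $i$ the *score*
$$p_i=L_g(u_i)/z_i .$$

For a fixed state $g$, the codewords with score of order $1/m$ look like $\Theta(m)$ independent samples from $g$. Under (2), each is the true $\phi_b$ with probability of order $1/m^2$, unless the block has already been learned. Taking these codewords from all $N=\Theta(m)$ blocks of a group gives $\Theta(m^2)$ items. With constant probability, one of them matches the user.

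**Definition 1.** A set $S$ of $m$ codewords is a *shortlist* for $g$ if
$$\|\hat\phi\|^2\le4\varepsilon m,\qquad\frac1{16m}\le p_i\le\frac1{2m}\ \ (i\in S),\qquad\sum_{i\in S}(u_i-\hat\phi)(u_i-\hat\phi)^\top\preceq25mI .$$
It is *strict* if these conditions hold with $3\varepsilon m$, $[\frac1{8m},\frac1{4m}]$, and $16mI$, respectively.

### 3.3 The Retraining Rule

Algorithm 1 has two variants. The *capped* variant reacts to impression counts in every round and uses $h=1/m$. The *frozen* variant reads the history only in Step 2 and uses $h=40(\ln m)/m$. The number of stages is
$$J_m=\Big\lfloor\frac{\varepsilon m}{200(hm+2)}\Big\rfloor .$$

> **Algorithm 1: Shortlist Retraining**
>
> For stage $j=1,\dots,J_m$:
>
> 1. **Calibration.** For each block, spend $\lceil(hm+1)/\rho^2\rceil$ rounds in which all items share one embedding. Choose these embeddings so that the block's matrix $V$ becomes $jhI$ (capped) or increases by $hI$ (frozen).
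> 2. **Retraining.** For each block $b$, let $S_b$ be the first shortlist for its state in a fixed ordering. Set $S_b=\emptyset$ if there is none.
> 3. **Sessions.** For each group in turn, run a *session* of $\tau$ rounds. For every block $b$ in the group and every $i\in S_b$, offer the embedding $(u_i-\hat\phi_b)/(2\sqrt m)$ on block $b$, with $\hat\phi_b$ from Step 2. All other items have embedding $0$. In the capped variant, an item recommended $q$ times in the session has embedding $0$ for the rest of it.
>
> After the last stage, all embeddings are $0$.

**Feasibility.** A session needs at most $Nm\le K$ items, and their norms are at most $1$ by (1) and Definition 1.

Calibration can add any matrix $0\preceq D\preceq hI$ to $V$. For each eigenvalue $\lambda$ of $D$, it shows the unit eigenvector $\lfloor\lambda/\rho^2\rfloor$ times and a shorter multiple once. This takes at most $hm/\rho^2+m$ rounds, and spare rounds use $0$. A capped session adds at most $\frac{25}4\rho^2qI\preceq I/m$ to $V$, so the target $jhI$ is always reachable.

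Finally, the stages have equal length, and their total length is at most
$$J_mGN(hm+2)/\rho^2\le\varepsilon T/50.\tag{3}$$

## 4 Theoretical Analysis

We first show that shortlists exist whatever the learner does, and then turn them into regret. All proofs are in the Appendix.

### 4.1 Shortlists under Adaptive Feedback

Let $P$ be the law of the interaction under the prior (2), with the catalog fixed. Let $Q_b$ be $P$ conditioned on $\phi_b$ coming from the Gaussian component. In particular, $Q_b\le2P$.

**Lemma 1 (Posterior).** *At any fixed time, the following hold.*

*(a) Given the history, the blocks are independent. A block $b$ in state $g$ has posterior $(g+Z^{-1}\sum_ip_i\delta_{u_i})/M_b$, where $M_b=1+Z^{-1}\sum_ip_i$.*

*(b) For every bounded function $X$ of the history, $\mathbb E_P[X/M_b]=\frac12\mathbb E_{Q_b}X$.*

*(c) Under $Q_b$, the posterior of $\phi_b$ is $g$, and $\mathbb E\|\hat\phi\|^2\le\mathbb E\operatorname{tr}V$. If the current history determines the covariance $\Sigma_+$ at a fixed later time, then the mean $\hat\phi_+$ at that time has conditional law $\mathcal N(\hat\phi,\Sigma-\Sigma_+)$.*

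Call a state *$a$-small* if $\operatorname{tr}V\le a\varepsilon m$ and $\|\hat\phi\|^2\le a\varepsilon m$.

**Lemma 2 (One State).** *Fix a $3$-small state $g$ and a set $\mathcal A\subseteq\mathbb R^m$ with $g(\mathcal A)\ge3/4$. With probability at least $1-e^{-cm}$ over the catalog, $g$ has a strict shortlist contained in $\mathcal A$.*

This suffices for the capped variant, where the law of the state under $Q_b$ does not depend on the learner. In the frozen variant, the learner can use its knowledge of the catalog to steer $V$. A state has order $m^2$ parameters, too many for a union bound over Lemma 2. The longer calibration solves this problem, because it selects the next shortlist at random from a much larger pool.

**Lemma 3 (All States).** *Let $h=40(\ln m)/m$. For a state $g$, define a random state $g_+$ by*
$$V_+=V+hI,\qquad\hat\phi_+=\hat\phi+(\Sigma-\Sigma_+)^{1/2}\xi,\qquad\xi\sim\mathcal N(0,I_m).$$
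*With probability $1-o(1)$ over the catalog, the following holds for all $1$-small $g$ simultaneously: $g_+$ has a shortlist with probability at least $0.95$ over $\xi$.*

**Lemma 4 (Availability).** *There is a regular catalog such that, for both variants and every learner, stage, and group,*
$$\frac1N\sum_{b\text{ in the group}}Q_b(S_b\ne\emptyset)\ge0.9 .$$

We fix this catalog from now on.

### 4.2 Regret Bounds

**Lemma 5 (One Session).** *In both variants, every learner has expected regret at least $c\,\tau\rho\sqrt m$ in every session under $P$.*

**Lemma 6 (All Sessions).** *Condition the prior (2) on $\|\theta^*\|\le1$. In both variants, every learner has expected regret at least $c\,J_m\sqrt{dT/m}$.*

The capped variant has $J_m=\Theta(m)$, and the frozen variant has $J_m=\Theta(m/\ln m)$. These give our two lower bounds.

**Theorem 1.** *Let $d\ge1$, $K\ge2$, and $T\ge d^2$. There are a retraining rule and a prior on the unit ball such that every learner, knowing both, has*
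$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\min\{K,d\}^{1/4}\sqrt{dT}.$$

**Theorem 2.** *Suppose $\mathcal T$ contains $J$ intervals of length at least $w$, where $Jw\ge d^2$. Let $\Lambda=\min\{J,\sqrt\kappa\}$. Then*
$$\mathcal R(\mathcal T)\ge c\,\frac{\sqrt{\Lambda\,dJw}}{\ln(2\Lambda)} .$$

Theorem 2 is tight enough to settle every schedule. A matching strategy restarts on each of the longest intervals and runs one copy of Jin's algorithm on all the others.

**Theorem 3.** *Let $T\ge d^3$ and $n=\lceil\sqrt\kappa\rceil$. Let $w_1\ge w_2\ge\cdots$ be the interval lengths of $\mathcal T$ in decreasing order, padded with zeros. Then*
$$\mathcal R(\mathcal T)=\tilde\Theta\Bigg(\sum_{j\le n}\sqrt{d\,w_j}+\sqrt{n\,d\sum_{j>n}w_j}\Bigg).$$

For $J$ equal intervals, this is $\tilde\Theta\big(\sqrt{dT\min\{J,\sqrt\kappa\}}\big)$. For intervals that double in length, it is $\tilde\Theta(\sqrt{dT})$.

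**Consequence for REN.** Theorem 1 of Wang et al. states regret $O(\sqrt{Td\ln^3(KT\ln(T)/\delta)})$ and places no condition on how the encoder is updated. Taking $K=d$, $T=d^2$, and $\delta=1/T$, our Theorem 1 shows that no algorithm has this guarantee for all update rules.

Bounded rewards do not change the conclusion. Conditioning each $\eta_t$ on $|\eta_t|\le\sqrt{6\ln T}$ changes the expected regret by $O(1)$, and rescaling the rewards then loses a factor $O(\sqrt{\ln T})$. The affected step is in the proof of their Lemma 1, which applies the Azuma–Hoeffding inequality to a weighted sum of rewards. After retraining, the weights depend on those same rewards.

## 5 Conclusion

Retraining on a learner's own feedback can be as costly as facing an adaptive adversary, even when the training rule is public and the linear model is exact. The schedule determines the worst-case cost up to logarithms. Our rule is a worst-case construction with a catalog exponential in $m$, and we have not optimized its constants. We do not claim that gradient-based fine-tuning behaves this way. It remains open which natural training procedures are free, and what the exact logarithmic factors are, especially when $K$ is superpolynomial in $d$.

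## Appendix A: Proofs

We repeatedly use the Chernoff bounds $\Pr(\chi_k^2>2k)\le e^{-k/8}$ and $\Pr(\chi^2_k<k/2)\le e^{-k/16}$. For $\|u\|^2\le2m$ and $\phi\sim\gamma$, the Gaussian tail bound gives
$$\Pr(u^\top\phi>m/4)\le e^{-m/64}.\tag{4}$$

### A.1 Shortlists under Adaptive Feedback

**Proof of Lemma 1.** The rule and the learner depend on $\theta^*$ only through the history, and each embedding lies in one block. As a function of the parameter, the likelihood is therefore proportional to a product over blocks of
$$\exp\Big(\rho\sum_tr_tx_t^\top\phi_b-\tfrac12\phi_b^\top V\phi_b\Big)\ \propto\ L_g(\phi_b).$$
Bayes' rule gives (a) and the first claim of (c). The Gaussian component has prior probability $1/2$ and posterior probability $1/M_b$, which gives (b).

Under $Q_b$, the law of total variance gives $\mathbb E\|\hat\phi\|^2=\mathbb E\operatorname{tr}(I-\Sigma)\le\mathbb E\operatorname{tr}V$.

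For the last claim, condition on the current history and write $\phi_b=\hat\phi_++(\phi_b-\hat\phi_+)$. Given the later history, the second term always has law $\mathcal N(0,\Sigma_+)$, so it is independent of the first. The sum has law $\mathcal N(\hat\phi,\Sigma)$. Dividing characteristic functions gives the law of $\hat\phi_+$. ∎

**Proof of Lemma 2.** Write $L=L_g$. Since $\Sigma\preceq I$,
$$\mathrm{KL}(g\|\gamma)=\tfrac12\big(\operatorname{tr}\Sigma-m+\|\hat\phi\|^2+\ln\det(I+V)\big)\le3\varepsilon m .$$
Also $\mathbb E_g(\ln L)_-=\mathbb E_\gamma[L(\ln L)_-]\le1$. By Markov's inequality,
$$g\Big(L>\frac{e^R}{8m}\Big)\le\frac{3\varepsilon m+1}{R-\ln(8m)}\le0.1 .$$
Moreover $g(L<\frac1{4m})\le\frac1{4m}$. Hence $\mathcal A'=\mathcal A\cap\{\frac1{4m}\le L\le\frac{e^R}{8m}\}$ satisfies $g(\mathcal A')\ge1/2$.

Extend the Poisson process to all marks $z>0$, and consider the band
$$4mL(u)\le z\le8mL(u).$$
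The vectors $u$ in this band form a Poisson process with intensity $4mL\gamma=4m\,g$. Except with probability $e^{-cm}$, there are at most $5m$ of them, and at least $m$ lie in $\mathcal A'$. Those in $\mathcal A'$ have $z\in[1,e^R]$, so they belong to the catalog. Their scores lie in $[\frac1{8m},\frac1{4m}]$.

Given their number, the vectors in the band are independent with law $g$. The norm of a $k\times m$ standard Gaussian matrix exceeds $\sqrt k+\sqrt m+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek 2001). With $k\le5m$ and $\Sigma\preceq I$, it follows that $\sum(u-\hat\phi)(u-\hat\phi)^\top\preceq16mI$ over the whole band, except with probability $e^{-cm}$. Any $m$ points of the band that lie in $\mathcal A'$ then form a strict shortlist. ∎

**Proof of Lemma 3.** Fix a $1$-small state $g$. Let $\Gamma(u)=g_+(u)/g(u)$ be the ratio of densities, and let
$$\mathcal A=\{u:m^{16}\le\Gamma(u)\le m^{24}\}.$$
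Both depend on $\xi$ but not on the catalog.

*Step 1: the average catalog.* Draw $\xi$ and then $u\sim g_+$. Let $\lambda_1,\dots,\lambda_m\in(0,1]$ be the eigenvalues of $\Sigma$. In its eigenbasis,
$$\ln\Gamma(u)=\tfrac12\sum_{k=1}^m\big(\ln(1+h\lambda_k)+X_k^2-Y_k^2\big).$$
Here $X_k$ and $Y_k$ are the standardized coordinates of $u-\hat\phi$ and $u-\hat\phi_+$. The pairs $(X_k,Y_k)$ are independent, and each is jointly Gaussian with squared correlation $1/(1+h\lambda_k)$. Thus
$$\operatorname{Var}\ln\Gamma(u)=\sum_k\frac{h\lambda_k}{1+h\lambda_k}\le40\ln m .$$
Since $\operatorname{tr}\Sigma\ge m-\operatorname{tr}V\ge(1-\varepsilon)m$, the mean of $\ln\Gamma(u)$ lies in $[19\ln m,20\ln m]$. Chebyshev's inequality gives $\mathbb E_\xi\,g_+(\mathcal A^c)=o(1)$.

We also have $\mathbb E\|\hat\phi_+-\hat\phi\|^2=\operatorname{tr}(\Sigma-\Sigma_+)\le hm$. So with probability $1-o(1)$ over $\xi$, the state $g_+$ is $3$-small and $g_+(\mathcal A)\ge3/4$. Define the following function of the catalog:
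$$F=\Pr\nolimits_\xi\big(g_+\text{ has a strict shortlist contained in }\mathcal A\big).$$
Lemma 2 and Fubini's theorem give $\mathbb EF=1-o(1)$.

*Step 2: concentration.* Every member of such a shortlist satisfies $z_i\le8mL_{g_+}(u_i)\le8m^{25}L_g(u_i)$. Hence $F$ depends only on the catalog points in the fixed region $\{z\le8m^{25}L_g(u)\}$. Their number $\nu$ is Poisson with mean $\bar\nu\le8m^{25}$, and given $\nu$ they are i.i.d.

For every $u$, we have $\mathbb E_\xi\Gamma(u)=1$, so $\Pr_\xi(u\in\mathcal A)\le m^{-16}$. Inserting or deleting one point therefore changes $F$ by at most $m^{-16}$. In particular,
$$\big|\mathbb E[F\mid\nu]-\mathbb EF\big|\le m^{-16}\big(|\nu-\bar\nu|+\sqrt{\bar\nu}\big).$$
By Bernstein's inequality, $|\nu-\bar\nu|\le m^{15}$ except with probability $2e^{-m^5/18}$. For such $\nu$, McDiarmid's inequality with differences $2m^{-16}$ gives
$$\Pr\big(F<\mathbb E[F\mid\nu]-1/m\ \big|\ \nu\big)\le e^{-m^5/18}.$$
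Thus $F\ge0.99$ except with probability $3e^{-m^5/18}$.

*Step 3: all states.* The $1$-small pairs $(\hat\phi,V)$ have an $m^{-8}$-net, in the Euclidean and Frobenius norms, consisting of $e^{O(m^2\ln m)}$ such pairs. With probability $1-o(1)$, we have $F\ge0.99$ at every net point, and every codeword satisfies $\|u_i\|^2\le2m$.

Take any $1$-small $g$ and a net point $g'$ within $m^{-8}$ of it. Construct $g_+$ and $g'_+$ from the same $\xi$. Inversion is $1$-Lipschitz on matrices $\succeq I$, and $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for $A,B\succeq0$. So the means of $g_+$ and $g'_+$ differ by at most $m^{-3}$ whenever $\|\xi\|^2\le2m$. Their precision matrices have norm at most $m$ and differ by at most $m^{-8}$.

Suppose also that $g'_+$ has a strict shortlist. Then every codeword is within $2\sqrt m$ of both means, and the two log densities differ there by $O(m^{-3/2})$. The slack in Definition 1 makes the same set a shortlist for $g_+$. This happens with probability at least $0.99-e^{-m/8}\ge0.95$. ∎

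**Proof of Lemma 4.** We show that each required property holds for a random catalog with probability $1-o(1)$.

*Regularity.* The number of points is Poisson with mean $e^R$. The sum $Z$ has mean $R$ and variance at most $1$. The expected number of codewords violating the norm bounds is at most $2e^{R-m/16}$. By (4), the expected number of remaining pairs violating the inner product bound is at most $e^{2R-m/64}$. Both expectations are $o(1)$.

*Capped variant.* At the retraining of stage $j$, we have $V=jhI$. Apply Lemma 1(c) from time zero. Under $Q_b$,
$$\hat\phi\sim\mathcal N\Big(0,\frac{jh}{1+jh}I\Big)$$
for every learner and every regular catalog. Since $\operatorname{tr}V\le\varepsilon m/200$, a state with this law is $1$-small with probability at least $0.99$. Apply Lemma 2 with $\mathcal A=\mathbb R^m$, then Fubini's theorem and Markov's inequality. Except for a set of catalogs of probability $e^{-cm}$, such a state has a shortlist with probability at least $0.9$. A union bound covers all $j\le J_m\le m$.

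*Frozen variant.* Consider a group just before the calibration of some stage. Its earlier sessions contain at most $J_m\tau$ rounds. Since $Q_b\le2P$,
$$\frac1N\sum_b\mathbb E_{Q_b}\operatorname{tr}V_b\le J_m\Big(hm+\frac{2\rho^2\tau}N\Big)\le\frac{\varepsilon m}{200}.$$
By Lemma 1(c), the same bound holds with $\|\hat\phi_b\|^2$ in place of $\operatorname{tr}V_b$. On average over $b$, the state is therefore $1$-small with $Q_b$-probability at least $0.99$. By Lemma 1(c) again, calibration turns the state $g$ into the random state $g_+$ of Lemma 3. For any catalog satisfying that lemma, the average probability of a shortlist is at least $0.99\cdot0.95>0.9$. ∎

### A.2 Regret Bounds

**Proof of Lemma 5.** Let $H$ be the history at the start of the session. Sessions of other groups do not affect this group's states, so these are still the states used in Step 2 of Algorithm 1. Say that block $b$ has a *match* if $\phi_b=u_i$ for some $i\in S_b$.

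*Step 1: a match is rarely found.* Let $A_b$ be the event that items supported on block $b$ are played more than $\ell$ times in the session. At most $\tau/\ell=N/200$ of these events can occur together. Since $Q_b\le2P$,
$$\frac1N\sum_bQ_b(A_b)\le0.01.\tag{5}$$

Fix $H$ and a block $b$ with $S_b\ne\emptyset$. For $i\in S_b$, let $A_{b,i}$ be the event that item $i$ is played at least $q$ times among the first $\ell$ plays of block $b$ in the session. For $u\in\mathbb R^m$, let $P_u$ be the law of the session when $\phi_b=u$ and the other blocks follow their posteriors.

Stop the session when the learner selects block $b$ for the $(\ell+1)$-st time, before it sees that reward. The stopped history determines $A_b$ and all $A_{b,i}$. Condition on the other blocks' parameters and apply the chain rule. For the stopped laws this gives
$$\mathrm{KL}(P_{\hat\phi}\|P_u)\le\frac{\rho^2}2(u-\hat\phi)^\top D(u-\hat\phi).$$
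Here $D$ is the $P_{\hat\phi}$-expectation of $\sum x_tx_t^\top$ over the first $\ell$ plays of the block. It does not depend on $u$, and $\operatorname{tr}D\le\ell$.

By Definition 1 and $\rho^2\ell\le\varepsilon$, this divergence averages at most $25\varepsilon/2$ over the shortlist. It averages at most $\varepsilon/2$ over $u\sim g$. By Pinsker's and Jensen's inequalities, the corresponding average total variation distances are at most $0.025$ and $0.005$.

At most $\ell/q\le m/100$ of the events $A_{b,i}$ can occur together. Also, $Q_b(A_b\mid H)=\int P_u(A_b)\,g(du)$. Therefore
$$\frac1m\sum_{i\in S_b}P_{u_i}(A_b\cup A_{b,i})\le P_{\hat\phi}(A_b)+0.01+0.025\le Q_b(A_b\mid H)+0.04.\tag{6}$$

*Step 2: a unique match is often present.* Let $E_b$ be the event that $\phi_b=u_i$ for some $i\in S_b$ and neither $A_b$ nor $A_{b,i}$ occurs. Lemma 1(a), the lower bound on the scores, and (6) give
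$$P(E_b\mid H)\ge\frac{\mathbf 1\{S_b\neq\emptyset\}}{16ZM_b}\big(0.96-Q_b(A_b\mid H)\big).$$
By Lemma 1(b), Lemma 4, and (5),
$$\sum_bP(E_b)\ge\frac N{32Z}(0.96\cdot0.9-0.01)\ge\frac N{40Z}.$$

Given $H$, the blocks have matches independently. By the upper bound on the scores, each has one with probability at most $1/(2Z)$. So the probability that some $E_b$ occurs and no other block of the group has a match is at least
$$\frac N{40Z}-\frac{N^2}{4Z^2}\ge\frac N{80Z}\ge c.\tag{7}$$
Here we used $m/400\le Z\le m/100$ and $m/(2\cdot10^4)\le N\le m/10^4$.

*Step 3: the gap.* With probability $1-o(1)$, every block of the group satisfies $\|\phi_b\|^2\le2m$ and $u_i^\top\phi_b\le m/4$ for all codewords $u_i\ne\phi_b$. If $\phi_b$ is a codeword, this is (1). For the Gaussian component, the total failure probability is at most $N(e^{-m/8}+2e^{R-m/64})$ by (4).

On this event, $|\hat\phi_b^\top\phi_b|\le0.03m$ for every block with a shortlist. A matching item then has mean reward at least $0.47\rho\sqrt m/2$. Every other item has mean reward at most $0.28\rho\sqrt m/2$.

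On the event counted in (7), the unique matching item stays available throughout the session, in either variant. It is played at most $\ell\le\tau/2$ times. With probability $c-o(1)$, the session's regret is thus at least $\tau\rho\sqrt m/22$. Regret is always nonnegative, so the lemma follows. ∎

**Proof of Lemma 6.** There are $J_mG$ sessions. We have $GN\ge d/(2m)$ and $\ell\ge\varepsilon/(2\rho^2)$. Lemma 5 gives
$$\mathbb E_P\mathrm{Reg}(T)\ge c\,J_m\frac d{\rho\sqrt m}\ge c\,J_m\sqrt{dT/m}.$$

By (1), $\|\theta^*\|^2/\rho^2$ is stochastically dominated by $2d+\chi_d^2$, and its mean is at most $2d$. Since $\rho^2\le1/(4d)$, we get $P(\|\theta^*\|>1)\le e^{-d/8}$. Using $\mathrm{Reg}(T)\le2T\|\theta^*\|$ and the Cauchy–Schwarz inequality,
$$\mathbb E_P\big[\mathrm{Reg}(T)\mathbf 1\{\|\theta^*\|>1\}\big]\le2T\rho\sqrt{2d}\,e^{-d/16}=o(1)\sqrt{dT}.$$
This is negligible because $J_m\ge\sqrt m$ for large $m$. Subtracting it and dividing by $P(\|\theta^*\|\le1)\le1$ proves the lemma. ∎

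**Proof of Theorem 1.** If $\sqrt\kappa\ge m_0$, apply Lemma 6 to the capped variant with $m=\lfloor\sqrt\kappa\rfloor$.

Otherwise the standard bound $c\sqrt{dT}$ suffices, and we recall its proof. Draw $\theta^*$ uniformly from $\{\pm\sqrt{d/T}\}^d$. For each coordinate $k$, offer only copies of $e_k$ and $-e_k$ for $\lfloor T/d\rfloor$ rounds. The divergence between the two signs of a coordinate is at most $2$. By the Bretagnolle–Huber inequality, each such round has a mistake with probability at least $e^{-2}/4$, and a mistake costs $2\sqrt{d/T}$. This rule ignores the history, so it follows every schedule. ∎

**Proof of Theorem 2.** If $\Lambda<m_0$, use the standard bound above. Otherwise build the frozen variant with $m=\lfloor\Lambda\rfloor$ and horizon $T'=Jw$.

Its retraining steps cut the stages into $J_m+1$ segments. Within a segment, the embeddings depend only on the round and on the history before the segment. Each segment is at most one stage long, so by (3) it has at most $\varepsilon T'/(50J_m)$ rounds.

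Since $2\le J_m+1\le J$, we can assign to the segments, in order, $\lfloor J/(J_m+1)\rfloor\ge J/(4J_m)$ of the given intervals each. This provides enough rounds. Use zero embeddings in all other rounds, which produce neither information nor regret. The resulting rule follows $\mathcal T$, and Lemma 6 gives regret at least $c\sqrt{mdT'}/\ln m$. ∎

**Proof of Theorem 3.** We use two known upper bounds for linear rewards with features and parameter in the unit ball.

- For embeddings fixed in advance, VCL-SupLinUCB has regret $O(\sqrt{dT\ln T\ln K})\cdot\mathrm{poly}(\ln\ln(KT))$ (Li, Wang, and Zhou 2019).
- For arbitrary adaptive embeddings, regret $O(K^{1/4}\sqrt{dT}\ln^{3/4}T)$ is achievable when $2\le K\le d$. When $K\ge d$, regret $O(d^{3/4}\sqrt T\min\{\ln K,d\}^{1/4}\ln T)$ is achievable (Jin 2026, Theorems 3 and 4).

We need them only in the forms $\tilde O(\sqrt{dT})$ and $\tilde O(\sqrt{ndT})$. At this precision, bounds for bounded noise also apply to Gaussian noise, by the truncation in Section 4.2.

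*Upper bound.* On each of the $n$ longest intervals, run a fresh copy of VCL-SupLinUCB. Given the history before the interval, its embeddings are fixed, so the first bound applies. On all remaining rounds, run one copy of Jin's algorithm. Given $\theta^*$ and the randomness used in the long intervals, this copy faces an adaptive adversary, so the second bound applies. Adding the bounds gives the claim.

*Lower bound.* Let $N_i$ be the number of intervals with length in $[2^i,2^{i+1})$. At most $s=1+\log_2T$ of these classes are nonempty. Put
$$\Psi=\max_i\sqrt{2^iN_i\min\{N_i,n\}},\qquad\Phi=\sum_{j\le n}\sqrt{w_j}.$$
Class $i$ contributes at most $\min\{N_i,n\}\sqrt{2^{i+1}}\le\sqrt2\,\Psi$ to $\Phi$. Hence $\Phi\le\sqrt2\,s\Psi$.

Next consider $n\sum_{j>n}w_j$. A class with $N_i\ge n$ contributes at most $2\Psi^2$. A class with $N_i<n$ contributes at most $n^2w_n\le\Phi^2$. The expression in the theorem is therefore $O(s^{3/2}\sqrt d\,\Psi)$.

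If the class attaining $\Psi$ has $2^iN_i\ge d^2$, Theorem 2 gives $\mathcal R(\mathcal T)\ge c\sqrt d\,\Psi/\ln(2d)$. Otherwise $\Psi^2\le nd^2\le T$, and the standard bound gives $\mathcal R(\mathcal T)\ge c\sqrt{dT}\ge c\sqrt d\,\Psi$. ∎
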